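\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal Dimension Reduction of Multi-View Data without Full Rank Views}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several views and a response are independent given a $k$ dimensional hidden state, and linear in it on average, unlabeled data can compress the views at no cost for linear regression. Two views give $2k$ features and three give $k$, provided that each view sees the whole hidden state. We determine what is possible without this assumption, for any number of views of any dimensions. We ask only that no hidden direction is seen by exactly one view, which is automatic when $k$ is as small as the covariance matrix allows. The worst case number of features is then exactly $\lfloor (k+2)^2/4\rfloor$. A randomized polynomial time algorithm attains this number, although fitting the hidden state model is NP-hard. The number of labels follows a different law: in normal models with unlimited unlabeled data, the worst case minimax excess risk from $\ell$ labels has order $\min\{1,k^{3/2}/\ell\}$. We also find the optimal order of the number of features under a quantitative redundancy condition, and give a finite sample algorithm whose error rate is optimal.
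\end{abstract}

\section{Introduction}
Documents, recordings and sensor readings often come in several high dimensional views, and unlabeled examples are much cheaper than labeled ones. Canonical Correlation Analysis (CCA) and related methods use the dependence between views to choose a few features before any label is seen \cite{AZ,KF,FKZ}. Foster, Kakade and Zhang \cite{FKZ} proved that two views of a $k$ dimensional hidden state can be reduced to $2k$ features without changing the optimal linear predictor. Lu and Foster \cite{LF} showed that a third view reveals how the views should be weighted, which brings the number down to $k$.

Both results assume that the loading matrix of each view has rank $k$. This fails whenever a view has fewer than $k$ coordinates or is blind to part of the hidden state. With $m$ such views one can run CCA between each view and the rest, but that may keep $mk$ features, and it typically keeps everything when the views are small. One might hope that a better method always gets back to $2k$. It does not.

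\begin{example}
Take three jointly normal views in $\R^3$. Let the covariance between any two of them be $B=\operatorname{diag}(-1,1,1)$, and let each have covariance $B+12I$. The smallest hidden state that explains this has dimension $k=4$. It can be chosen in many ways, and no eight features serve all the choices (Section 6).
\end{example}

Earlier work on partial views mostly looks for conditions under which the model can be recovered. Anderson and Rubin \cite{AR} ask that the variables can be grouped into full rank blocks. Incoherent loadings allow random grouping \cite{AHK} or semidefinite programming \cite{SCPW}, and randomly perturbed mixtures allow tensor methods \cite{BCMV}. In general the model is not identified, and finding a smallest one is NP-hard even for scalar views \cite{TVX}. Guarantees based on redundancy \cite{KF,TKH} avoid identification, but need each of two views to predict the response well.

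Our approach is to serve all the models that fit the unlabeled data at once. The object to bound is the span of all their loading spaces. For two views it is an analogue of the frame space of stochastic realization theory \cite{LP}. The main results are in the last row below, and they do not depend on the number or the dimensions of the views.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & Features & Order of labels\\
\hline
Two full rank views \cite{FKZ} & $2k$ & $k$\\
Three full rank views \cite{LF} & $k$ & $k$\\
Arbitrary views (Theorems \ref{t1} and \ref{t2}, both sharp) & $\lfloor (k+2)^2/4\rfloor$ & $k^{3/2}$\\
\hline
\end{tabular}
\end{center}

The two entries of that row have different orders. Least squares on features fixed in advance must fit about $k^2/4$ coefficients, while a learner that lets the labels choose among the models needs only order $k^{3/2}$ examples.

Section 2 sets up the model. Section 3 gives the algorithm with the optimal number of features, and Section 4 treats labels. Section 5 covers quantitative redundancy and finite unlabeled samples. Section 6 proves the lower bounds, and Section 7 is a summary.

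\section{Preliminary}
\subsection{Model Set Up}
Let $X=(X^1;\dots;X^m)\in\R^D$ be the concatenation of the views and let $Y$ be a real response. All variables have mean zero and finite variance, and the covariance $\Sigma$ of $X$ is invertible. The hidden state $H$ has identity covariance and dimension at most $k$, where $1\le k\le D$ is given. We keep the first two assumptions of \cite{LF}.

\begin{assumption}
(Conditional Independence) $Y,X^1,\dots,X^m$ are independent given $H$.
\end{assumption}
\begin{assumption}
(Linearity) $\E[X^i|H]=M_iH$ and $\E[Y|H]=\beta^TH$.
\end{assumption}

Write $M=(M_1;\dots;M_m)$. Let $E_i\subseteq\R^D$ be the coordinate subspace of view $i$ and $\Pi_i$ the orthogonal projection onto it. We write $\col$ for column space. The full rank assumption is replaced by the following.

\begin{assumption}
(No Private Direction) $\col M\cap E_i=0$ for every $i$. Equivalently, deleting one view does not lower the rank of $M$.
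\end{assumption}

The \emph{excess risk} of a predictor is its square loss minus that of the optimal linear predictor based on all of $X$. The excess risk of a set of features is that of their best linear combination. Features are \emph{lossless} if it is zero. The letters $c,C$ denote positive absolute constants, and $\|x\|_A^2=x^TAx$.

\subsection{Dimension Reduction from the Covariance Matrix}
Assumptions 1 and 2 give $\Cov(X,Y)=M\beta$ and $\Sigma=MM^T+\Psi$, where $\Psi$ is positive semidefinite and block diagonal, with one block per view. Accordingly, call a matrix $G\succeq0$ an \emph{explanation} of $\Sigma$ if $\Sigma-G$ is positive semidefinite and block diagonal. Call it \emph{shared} if $\col G\cap E_i=0$ for all $i$. Let $\cG_k$ be the set of shared explanations of rank at most $k$, and put
\[
W=\sum_{G\in\cG_k}\col G,\qquad N(k)=\left\lfloor \frac{(k+2)^2}{4}\right\rfloor .
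\]
Each $G\in\cG_k$ comes from a normal model that satisfies Assumptions 1--3 and has $X\sim N(0,\Sigma)$. Unlabeled data cannot tell these models apart.

\begin{lemma}\label{basic}
(a) Every explanation of minimum rank is shared.

(b) For a subspace $U\subseteq\R^D$, the features $u^T\Sigma^{-1}X$, $u\in U$, have excess risk $\min_{u\in U}\|M\beta-u\|_{\Sigma^{-1}}^2$. In particular they are lossless if $W\subseteq U$.
\end{lemma}
\begin{proof}
If $0\ne x\in\col G\cap E_i$, then $G-xx^T/(x^TG^+x)$ is an explanation of smaller rank, where $G^+$ is the pseudoinverse. This proves (a). Part (b) holds because the optimal linear predictor is $(M\beta)^T\Sigma^{-1}X$ and its residual is uncorrelated with $X$.
\end{proof}

\begin{remark}
By (a), Assumption 3 is no restriction when $k$ is the minimum rank. For larger $k$ it cannot be dropped. If $G$ is an explanation of rank less than $k$ and $\Sigma-G\succ0$, then so small a term $\epsilon xx^T$ can be added, for any $x$ in any $E_i$, that the result is still an explanation. All $D$ features would then be needed.
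\end{remark}

\section{Optimal Dimension Reduction via Random Weighting}

\begin{theorem}\label{t1}
(a) Suppose $\cG_k\neq\emptyset$. Given $\Sigma$ and $k$, the algorithm in Table \ref{alg1} uses polynomially many arithmetic operations and, with probability one, returns a subspace $U\supseteq W$ with $\dim U\le N(k)$. Its features are lossless simultaneously for all models that have covariance $\Sigma$ and satisfy Assumptions 1--3.

(b) For every $k$ there is a $\Sigma$, whose explanations have minimum rank $k$, for which lossless reduction in all normal models needs $N(k)$ features. This holds even for nonlinear features. For $k\ge2$, any $s$ features have excess risk at least $\frac14(1-s/\lfloor k^2/4\rfloor)$ in one of these models with $\Var Y=1$.
\end{theorem}

Part (b) is proved in Section 6. The idea for part (a) is to cancel the unknown noise. A \emph{weighting} is a matrix $A=\sum_iw_i\Pi_i$ with real $w_i$. It commutes with every block diagonal matrix, so for every explanation $G$,
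\begin{equation}\label{comm}
A\Sigma-\Sigma A=AG-GA .
\end{equation}
The left side is observable; its $(i,j)$ block is $(w_i-w_j)\Sigma_{ij}$. In the language of \cite{KKM}, $\Sigma$ has low displacement rank with respect to every weighting.

Let $A_1,\dots,A_k$ be weightings with independent standard normal weights, and define
\[
\cC_p=\sum_{l=1}^p\col(A_l\Sigma-\Sigma A_l).
\]
For a fixed $G\in\cG_k$ with $V=\col G$, define
\[
\cK_p=V+A_1V+\dots+A_pV,\qquad V_p=\{v\in V: A_lv\in V\text{ for all }l\le p\},
\]
with $V_0=V$. The first lemma tells us when the observable space $\cC_p$ contains $V$.

\begin{lemma}\label{capture}
We have $\cC_p\subseteq\cK_p$. If $V_p=0$ then $V\subseteq\cC_p$. If $V\subseteq\cC_p$ then $\cC_p=\cK_p$.
\end{lemma}
\begin{proof}
The first claim follows from (\ref{comm}). Let $y\perp\cC_p$. The matrices in (\ref{comm}) are skew-symmetric, so $A_lGy=GA_ly\in V$ for $l\le p$. Hence $Gy\in V_p$. If $V_p=0$, this gives $y\perp V$, which proves the second claim. The third follows from $A_lG=(A_l\Sigma-\Sigma A_l)+GA_l$.
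\end{proof}

The next lemma shows that if $V_p$ takes many steps to vanish, then $\cK_p$ grows slowly.

\begin{lemma}\label{growth}
For each fixed $G\in\cG_k$, with probability one, $V_k=0$ and for $1\le p\le k$,
\begin{align}
V_{p-1}\ne0&\ \Longrightarrow\ \dim\cK_p\le(p+1)(k-p+1)\le N(k),\label{g1}\\
V_{p}\ne0&\ \Longrightarrow\ \dim\cK_p\le(p+1)(k-p)+1.\label{g2}
\end{align}
\end{lemma}
\begin{proof}
For a weighting $A$, let $\phi_A:V\to\R^D/V$ send $v$ to the class of $Av$. This map is linear in $A$. Let $q$ be its largest possible rank. Two events hold almost surely.

First, $\phi_{A_1}$ has rank $q$, since some minor of order $q$ is a nonzero polynomial in the weights.

Second, $V_l\subsetneq V_{l-1}$ whenever $V_{l-1}\ne0$. To see this, condition on $A_1,\dots,A_{l-1}$ and pick $0\ne v\in V_{l-1}$. Some $\Pi_iv$ is nonzero, and it lies outside $V$ because $G$ is shared. So $A_lv\in V$ is a nontrivial linear condition on the weights of $A_l$. It follows that $V_k=0$.

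We now use an argument of Flanders \cite{Fl}: for every weighting $A$,
\begin{equation}\label{fl}
\phi_A(V_1)\subseteq\phi_{A_1}(V).
\end{equation}
Suppose $v\in V_1=\ker\phi_{A_1}$ violates this. Choose $v_1,\dots,v_q$ with independent images under $\phi_{A_1}$. For small $t\ne0$, the vectors $\phi_{A_1+tA}(v_j)$, together with $\phi_{A_1+tA}(v/t)=\phi_A(v)$, are independent. This contradicts the definition of $q$.

Assume $V_{p-1}\neq0$. For $2\le l\le p$, pick $v\in V_{l-1}\setminus V_l$. Then $\phi_{A_l}(v)$ is nonzero, and by (\ref{fl}) it lies in $\phi_{A_1}(V)$. So $\phi_{A_l}(V)$ adds at most $q-1$ dimensions to $\phi_{A_1}(V)$, and
\[
\dim\cK_p\le k+q+(p-1)(q-1)=k+1+p(q-1).
\]
The strict inclusions give $\dim V_1\ge p-1$, so $q=\dim V-\dim V_1\le k-p+1$. Substitution gives (\ref{g1}), whose two factors sum to $k+2$. If $V_p\ne0$, then $\dim V_1\ge p$ and $q\le k-p$, which gives (\ref{g2}).
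\end{proof}

Inequality (\ref{g2}) supplies a stopping rule that does not require knowing any explanation.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|l|p{9.5cm}|}
\hline
&\textbf{Algorithm: Random Weighting of the Views}\\
\hline
Step 1 & Draw $A_1,\dots,A_k$ and compute $\cC_1\subseteq\dots\subseteq\cC_k$.\\
\hline
Step 2 & Let $p$ be the first index with $\dim\cC_p>(p+1)(k-p)$. If there is none, let $p=k$.\\
\hline
Step 3 & If $\dim\cC_p>N(k)$, replace $p$ by $p-1$.\\
\hline
Step 4 & Compute $U=\{u\in\cC_p: A_lu\in\cC_p\text{ for all }l\le p\}$.\\
\hline
Step 5 & Return the features $u^T\Sigma^{-1}X$ for $u$ in a basis of $U$.\\
\hline
\end{tabular}
\end{center}
\caption{Finding at most $N(k)$ lossless features}\label{alg1}
\end{table}

\begin{proof}[Proof of Theorem \ref{t1}(a)]
If $W=0$, then $\Sigma$ is block diagonal and $U=0$. Otherwise fix finitely many members of $\cG_k$ whose column spaces span $W$. Almost surely Lemma \ref{growth} holds for all of them. Let $p^*\in\{1,\dots,k\}$ be the first index at which all of them have $V_{p^*}=0$. By Lemma \ref{capture}, $W\subseteq\cC_{p^*}$. One of them has $V_{p^*-1}\ne0$, so (\ref{g1}) gives $\dim\cC_{p^*}\le N(k)$.

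Let $p$ be the index from Step 2. We claim that $W\subseteq\cC_p$. This is clear if $p=k$. Otherwise, suppose one of the chosen spaces $V$ is not contained in $\cC_p$. Then $V_p\ne0$ and $\cC_p\subsetneq\cK_p$. By (\ref{g2}), $\dim\cC_p\le(p+1)(k-p)$, contrary to Step 2.

If $\dim\cC_p>N(k)$, then $p>p^*$, so $W\subseteq\cC_{p-1}$. Step 2 did not stop at $p-1$, so $\dim\cC_{p-1}\le p(k-p+1)\le N(k)$. Thus after Step 3 we have $W\subseteq\cC_p$ and $\dim\cC_p\le N(k)$. The last claim of Lemma \ref{capture} gives $A_lW\subseteq\cC_p$ for $l\le p$. Hence $W\subseteq U$, and Lemma \ref{basic} applies. Every step is Gaussian elimination on matrices of polynomial size.
\end{proof}

\begin{remark}
For rational $\Sigma$, draw the weights from $\{1,\dots,R\}$. The proof needs at most $N(k)$ explanations. For each, it needs one polynomial of degree at most $k$ and at most $k$ linear forms to be nonzero. By the Schwartz--Zippel lemma the failure probability is at most $2kN(k)/R$, so the algorithm also runs in randomized polynomial time in the bit model.
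\end{remark}

\begin{remark}
The algorithm recovers the earlier feature counts without being told which views have full rank. If two of the $M_i$ have rank $k$, then $V_1=0$, and it stops at $\cC_1=V\oplus A_1V$, of dimension $2k$. If three do, then $V$, $A_1V$ and $A_1^2V$ are independent, because a quadratic with three roots is zero. Step 4 then returns $U=V$, the optimal subspace of \cite{LF}.
\end{remark}

\section{Optimal Number of Labels}
Suppose the learner knows $\Sigma$ and $k$ and receives $\ell$ independent labeled examples. It may return any predictor. Let $\mathcal R(\Sigma,k,\ell)$ be the minimax expected excess risk over the normal models that satisfy Assumptions 1--3 and have $\Cov X=\Sigma$ and $\Var Y\le1$.

\begin{theorem}\label{t2}
(a) Whenever $\cG_k\ne\emptyset$, $\mathcal R(\Sigma,k,\ell)\le C\min\{1,k^{3/2}/\ell\}$.

(b) For every $k\ge C$ there is a $\Sigma$, whose explanations have minimum rank $k$, such that $\mathcal R(\Sigma,k,\ell)\ge c\min\{1,k^{3/2}/\ell\}$ for all $\ell$.
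\end{theorem}

Part (b) is proved in Section 6. Features fixed in advance must cover the span of the loading spaces, while a learner only has to search their union. The union is much smaller.

\begin{lemma}\label{union}
The set $\bigcup_{G'\in\cG_k}\col G'$ is covered by the images of at most $(N(k)+1)^{2k}$ polynomial maps, each of degree at most two in at most $7k^{3/2}$ variables.
\end{lemma}
\begin{proof}
Fix $G\in\cG_k$ and $V=\col G$. For $G'\in\cG_k$, the matrix $\Delta=G-G'$ is block diagonal. Put $Z_i=\Delta E_i\subseteq E_i$ and $r_i=\dim Z_i$. Then $\sum_ir_i\le2k$ and $\col G'\subseteq V+\sum_iZ_i$.

Let $V'=V\cap\col\Delta$. We claim that
\begin{equation}\label{hull}
Z_i=\Pi_iV'\quad\text{for all }i.
\end{equation}
The inclusion $\supseteq$ is clear. Since $\col G'\cap E_i=0$, we have $\Pi_i\ker G'=E_i$. Given $x\in E_i$, choose $y\in\ker G'$ with $\Pi_iy=x$. Then $\Delta y=Gy\in V'$ and $\Pi_i\Delta y=\Delta x$. This proves (\ref{hull}).

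Let $j=\lceil\sqrt k\,\rceil$ and choose generic $v_1,\dots,v_j\in V'$. By (\ref{hull}), the vectors $\Pi_iv_1,\dots,\Pi_iv_{r_i}$ form a basis of $Z_i$ for every $i$ with $r_i\le j$. So every vector of $\col G'$ has the form
\[
v_0+\sum_{i:\,r_i\le j}\ \sum_{l=1}^{r_i}c_{il}\,\Pi_iv_l+\sum_{i:\,r_i>j}\Pi_iu_i,\qquad v_0,\dots,v_j,u_i\in V,\quad c_{il}\in\R .
\]
For a given list $(r_i)$ this is a fixed polynomial map of degree at most two. At most $2\sqrt k$ views have $r_i>j$, so it has at most $(j+1)k+2k+2k^{3/2}\le7k^{3/2}$ variables.

Finally, $Z_i\subseteq W\cap E_i$, and by Theorem \ref{t1} at most $N(k)$ views have $W\cap E_i\ne0$. So there are at most $(N(k)+1)^{2k}$ lists $(r_i)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(a)]
Predicting zero has excess risk at most one, so it is enough to prove the bound $Ck^{3/2}/\ell$. Let $\mathcal B$ be the union in Lemma \ref{union} multiplied by $\Sigma^{-1/2}$. We may assume $\mathcal B\ne\{0\}$. Let $\mathcal S$ be the set of unit vectors in the cone $\mathcal B-\mathcal B$.

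We bound the size of $\mathcal S$ by the standard count of sign patterns. By Warren's theorem \cite{Wa}, $n\ge d$ quadratic polynomials in $d$ variables have at most $(Cn/d)^d$ sign patterns. Take $d=\lceil14k^{3/2}\rceil$. If the half spaces $\{x:u^Tx>0\}$, $u\in\mathcal S$, shatter $n\ge d$ points, Lemma \ref{union} gives
\[
2^n\le(N(k)+1)^{4k}(Cn/d)^d .
\]
So their VC dimension is at most $Ck^{3/2}$. In a class of VC dimension $v$, a family that is $\epsilon$-separated in $L^1$ of a probability measure has at most $(C/\epsilon)^{Cv}$ members \cite[Section 8.3]{Ve}. Under the standard normal measure, the distance between two such half spaces is the angle between their normals divided by $\pi$. Hence $\mathcal S$ has Euclidean covering numbers at most $(C/\epsilon)^{Ck^{3/2}}$. Dudley's integral inequality and Gaussian concentration \cite{Ve} give
\begin{equation}\label{width}
\E\sup_{u\in\mathcal S}(u^T\zeta)^2\le Ck^{3/2}
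\end{equation}
for every centered normal vector $\zeta$ with covariance at most $I$.

Put $\tilde X=\Sigma^{-1/2}X$ and $\theta=\E[\tilde XY]\in\mathcal B$. Let $\bar\theta=\ell^{-1}\sum_t\tilde X_tY_t$, and let $\hat\theta$ be a nearest point to $\bar\theta$ in the closure of $\mathcal B$. The predictor $\hat\theta^T\tilde X$ has excess risk $\|\hat\theta-\theta\|^2$. Expanding $\|\hat\theta-\bar\theta\|^2\le\|\theta-\bar\theta\|^2$ gives
\[
\|\hat\theta-\theta\|\le2\sup_{u\in\mathcal S}u^T(\bar\theta-\theta).
\]
Let $\tau=\Var Y$, which we may take to be positive. Write $\tilde X=\theta Y/\tau+\zeta$, where $\zeta$ is normal, independent of $Y$, and has covariance at most $I$. Then
\[
\bar\theta-\theta=\theta\Big(\frac1{\ell\tau}\sum_tY_t^2-1\Big)+\frac1\ell\sum_tY_t\zeta_t .
\]
The first term has expected squared norm at most $2/\ell$. Given the labels, the second is normal with covariance at most $\ell^{-2}\sum_tY_t^2\,I$. Now (\ref{width}) yields $\E\|\hat\theta-\theta\|^2\le Ck^{3/2}/\ell$.
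\end{proof}

\section{Redundant Views and Finite Samples}
\subsection{A Measure of Redundancy}
Write a nonzero explanation as $G=MM^T$, where $M$ has full column rank, and let $V=\col M$. Dropping hidden directions that do not affect $X$ can only shorten $\beta$. For a set $S$ of views, let $\Pi_S=\sum_{i\in S}\Pi_i$ and
\[
\Gamma_S=M_S^T\Sigma_{SS}^{-1}M_S,\qquad \Gamma_\emptyset=0 .
\]
This is the covariance of the best linear estimate of $H$ from the views in $S$, so $0\preceq\Gamma_S\preceq I$. The information common to $S$ and its complement is measured by the parallel sum \cite{AD} of $\Gamma_S$ and $\Gamma_{S^c}$. It is the symmetric matrix $Q_S$ defined by
\begin{equation}\label{par}
h^TQ_Sh=\min_{w}\ (h-w)^T\Gamma_S(h-w)+w^T\Gamma_{S^c}w .
\end{equation}
Taking $w=h/2$ shows $Q_S\preceq I/2$. The \emph{margin} of $G$ is the smallest eigenvalue of $\E\,Q_S$, where $S$ is a uniformly random set of views.

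There is a simple lower bound for the margin. Take any block diagonal $\Lambda\succeq\Sigma$. Let $\tilde M=\Lambda^{-1/2}M$, let $P$ be the orthogonal projection onto $\col\tilde M$, with diagonal blocks $P_{ii}$, and put
\[
\gamma_\Lambda=\tfrac14\big(1-\max_i\|P_{ii}\|\big)\,\sigma_{\min}(\tilde M)^2,\qquad
\tilde Q_S=\tilde M^T\Pi_S(I-P)\Pi_S\tilde M .
\]

\begin{lemma}\label{margin}
(a) $Q_Sh=0$ if and only if $\Pi_SMh\in V$.

(b) $Q_S\succeq\tilde Q_S$ and $\E\tilde Q_S\succeq\gamma_\Lambda I$. Also $\E(h^T\tilde Q_Sh)^2\le3(\E\,h^T\tilde Q_Sh)^2$ for all $h$.

(c) The margin and $\gamma_\Lambda$ are positive if $G$ is shared, and zero otherwise.
\end{lemma}
\begin{proof}
The minimum in (\ref{par}) is zero exactly when $M_S(h-w)=0$ and $M_{S^c}w=0$ for some $w$. This says $\Pi_SMh=Mw$, which proves (a).

We have $\Gamma_S\succeq\tilde M_S^T\tilde M_S$, and likewise for $S^c$. Hence
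\[
h^TQ_Sh\ge\min_w\|\Pi_S\tilde Mh-\tilde Mw\|^2=h^T\tilde Q_Sh=\tfrac14\Big\|\sum_i\epsilon_iz_i\Big\|^2,
\]
where $z_i=(I-P)\Pi_i\tilde Mh$, and $\epsilon_i$ is $1$ on $S$ and $-1$ off $S$. The last step uses $\sum_iz_i=0$. The signs are independent, so the mean is $\frac14\sum_i\|z_i\|^2\ge\gamma_\Lambda\|h\|^2$. Expanding the fourth power gives $\E\|\sum_i\epsilon_iz_i\|^4\le3(\sum_i\|z_i\|^2)^2$. This proves (b).

If $G$ is shared, then $\|P_{ii}\|<1$ for all $i$. If $0\neq Mh\in E_i$, then $Q_Sh=0$ for all $S$ by (a). Together with (b), this proves (c).
\end{proof}

\begin{theorem}\label{t3}
(a) For $\gamma>0$, the column spaces of all explanations with rank at most $k$ and margin at least $\gamma$ span at most
\[
\min\big\{N(k),\ k(1+\lceil1/(2\gamma)\rceil)\big\}
\]
dimensions. So this many features are lossless for all of them.

(b) For $k\ge2$ and $0<\gamma\le1/720$, there is a $\Sigma$ for which $ck\min\{k,1/\gamma\}$ features are needed to have excess risk at most $\frac18\Var Y$ in all the corresponding normal models.
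\end{theorem}

Part (b) is proved in Section 6. For (a) we use matrix valued weights and the following theorem on noncommutative rank \cite{DM,IQS}. Let $\mathcal L$ be a linear space of linear maps $F\to F'$ between finite dimensional real vector spaces. Suppose that for every subspace $F_0\subseteq F$, the images of $F_0$ under $\mathcal L$ span at least $\dim F_0$ dimensions. Then $\mathcal L\otimes\R^{s\times s}$ contains an injective map for every $s\ge\dim F'$. The references treat square matrices; adding unconstrained columns gives the form stated here.

\begin{proof}[Proof of Theorem \ref{t3}(a)]
The bound $N(k)$ follows from Theorem \ref{t1} and Lemma \ref{margin}(c). Let $p=\lceil1/(2\gamma)\rceil$ and $s=pD$. Consider one of the explanations and a subspace $MH_0\subseteq V$. The compression of $Q_S$ to $H_0$ has norm at most $1/2$ and expected trace at least $\gamma\dim H_0$. For some $S$ its rank is therefore at least $2\gamma\dim H_0$. By Lemma \ref{margin}(a), this rank equals $\dim\phi_{\Pi_S}(MH_0)$. So the space of maps
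\[
(\phi_{A_1},\dots,\phi_{A_p}):V\to(\R^D/V)^p,
\]
where $A_1,\dots,A_p$ range over all weightings, satisfies the hypothesis above.

Let $\hat A_l=\sum_i\Pi_i\otimes R_{li}$, where the $R_{li}$ are independent $s\times s$ standard normal matrices. Put $\hat G=G\otimes I$ and $\hat V=V\otimes\R^s$. Injectivity is the nonvanishing of a minor, so almost surely no nonzero $v\in\hat V$ has $\hat A_l^Tv\in\hat V$ for all $l\le p$.

Let $\hat\cC$ be the sum of the column spaces of
\[
\hat A_l(\Sigma\otimes I)-(\Sigma\otimes I)\hat A_l=\hat A_l\hat G-\hat G\hat A_l,\qquad l\le p .
\]
It does not depend on $G$. It lies in $\hat V+\sum_l\hat A_l\hat V$, so its dimension is at most $(p+1)ks$. If $y\perp\hat\cC$, then $\hat A_l^T\hat Gy=\hat G\hat A_l^Ty\in\hat V$, so $\hat Gy=0$. Hence $V\otimes\R^s\subseteq\hat\cC$. This holds almost surely for a finite spanning family of the explanations. Dividing dimensions by $s$ finishes the proof.
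\end{proof}

\subsection{Dimension Reduction from a Sample}
The algorithm in Table \ref{alg1} computes exact ranks. When only an estimate $\hat\Sigma$ is available, we use the weightings $\Pi_S$ instead. For these, (\ref{comm}) consists of the covariances between two groups of views, and CCA estimates its column space stably. Random grouping also appears in \cite{AHK}, where incoherence makes each group full rank. Here no single split needs to have that property.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|l|p{9.5cm}|}
\hline
&\textbf{Algorithm: CCA on Random Splits}\\
\hline
Step 1 & Draw $L$ independent uniformly random sets $S$ of views.\\
\hline
Step 2 & For each split with two nonempty sides, compute the top $k$ pairs $(a,b)$ of left and right singular vectors of $\hat\Sigma_{S^cS^c}^{-1/2}\hat\Sigma_{S^cS}\hat\Sigma_{SS}^{-1/2}$ (all pairs if there are fewer).\\
\hline
Step 3 & Let $U$ be the span of all the vectors $\hat\Sigma_{S^cS^c}^{1/2}a$ and $\hat\Sigma_{SS}^{1/2}b$, padded with zeros.\\
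\hline
Step 4 & Return the features $u^T\hat\Sigma^{-1}X$ for $u$ in a basis of $U$.\\
\hline
\end{tabular}
\end{center}
\caption{Finding at most $2kL$ features from a sample}\label{alg2}
\end{table}

\begin{theorem}\label{t4}
(a) Let the true explanation have rank at most $k$ and margin at least $\gamma>0$. Suppose $(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma$ with $\eta\le1/6$, and let $0<\delta<1$. If $L\ge4\gamma^{-1}\log(k/\delta)$, then with probability at least $1-\delta$ the features of Table \ref{alg2} have excess risk at most
\[
49\,\eta^2\,\Var(Y)/\gamma
\]
for every response satisfying Assumptions 1 and 2. If instead $L\ge C(k+\log(1/\delta))$, the same holds with $\gamma_\Lambda$ in place of $\gamma$.

(b) Let $D\ge C$ and $0<\gamma\le1/8$. Every rule that chooses at most $D/8$ linear features from $n$ unlabeled examples has expected excess risk at least $c\min\{1,D/(\gamma n)\}$ in some normal model with $k=1$, $\Var Y=1$ and margin at least $\gamma$.
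\end{theorem}

For normal data and $n\ge C(D+\log(1/\delta))$, the sample covariance satisfies the hypothesis with $\eta^2\le C(D+\log(1/\delta))/n$, with probability at least $1-\delta$ \cite{Ve}. So (a) gives the rate $D/(\gamma n)$ of (b), with no further dependence on the conditioning of $\Sigma$, $\Psi$ or $M$.

\begin{proof}[Proof of Theorem \ref{t4}(a)]
Fix $y\perp U$ and one of the splits, with both sides nonempty. Let $\hat K$ be the matrix in Step 2. Let $K$ be the same matrix with its middle factor replaced by $\Sigma_{S^cS}$. Then $\rank K\le k$ and $\|\hat K-K\|\le\eta'=\eta/(1-\eta)$. So all singular values of $\hat K$ after the $k$th are at most $\eta'$.

The vector $x=\hat\Sigma_{SS}^{1/2}y_S$ is orthogonal to the selected right singular vectors, so $\|Kx\|\le2\eta'\|x\|$. Since $2\eta'(1+\eta)\le3\eta$, every $z$ supported on $S^c$ satisfies
\begin{equation}\label{cross}
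|z^T\Sigma\,\Pi_Sy|\le3\eta\,\|z\|_\Sigma\|\Pi_Sy\|_\Sigma .
\end{equation}
Put $h_S=M^T\Pi_Sy$. Maximizing over $z$ gives $h_S^T\Gamma_{S^c}h_S\le9\eta^2\|\Pi_Sy\|_\Sigma^2$. The same holds with the two sides exchanged. Taking $z=\Pi_{S^c}y$ in (\ref{cross}) and using $3\eta\le1/2$ gives $\|\Pi_Sy\|_\Sigma^2+\|\Pi_{S^c}y\|_\Sigma^2\le2\|y\|_\Sigma^2$. Now take $h=M^Ty$ and $w=h_S$ in (\ref{par}) to get
\begin{equation}\label{one}
h^TQ_Sh\le18\eta^2\|y\|_\Sigma^2 .
\end{equation}
This also holds when a side is empty, since then $Q_S=0$.

The matrix Chernoff bound \cite{Tr} concerns a sum of independent matrices of order at most $k$, each between $0$ and $RI$, whose mean is at least $\mu I$. It says that the sum is at least $\frac\mu2I$ except with probability $ke^{-\mu/(8R)}$. Take $R=1/2$ and $\mu=L\gamma$. With probability at least $1-\delta$, the average of the $L$ matrices $Q_S$ is at least $\frac\gamma2I$. Then (\ref{one}) gives $\|M^Ty\|\le6\eta\gamma^{-1/2}\|y\|_\Sigma$ for all $y\perp U$.

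Let $u$ be the projection of $M\beta$ onto $U$ in the norm $\|\cdot\|_{\Sigma^{-1}}$. By duality,
\[
\|M\beta-u\|_{\Sigma^{-1}}=\max_{y\perp U,\ \|y\|_\Sigma\le1}y^TM\beta\le6\eta\gamma^{-1/2}\|\beta\| .
\]
Also $\|u\|_{\Sigma^{-1}}\le\|\beta\|$ and $\gamma\le1/2$, so $\|(\hat\Sigma^{-1}-\Sigma^{-1})u\|_\Sigma\le\eta'\|\beta\|\le\eta\gamma^{-1/2}\|\beta\|$. Thus $u^T\hat\Sigma^{-1}X$ has excess risk at most $49\eta^2\|\beta\|^2/\gamma$, and $\|\beta\|^2\le\Var Y$.

For the last claim we use Oliveira's lower tail bound \cite{Ol}. For i.i.d.\ positive semidefinite matrices of order at most $k$ that satisfy the moment inequality in Lemma \ref{margin}(b), the average of $L\ge C(k+\log(1/\delta))$ of them is at least half their mean, with probability at least $1-\delta$. Applied to $\tilde Q_S$, it shows that the average of the $Q_S$ is at least $\frac12\gamma_\Lambda I$. The rest of the proof is unchanged.
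\end{proof}

\section{Lower Bounds on Normal Models}
One family gives the lower bounds in Theorems \ref{t1}--\ref{t3}. Take $m\ge2$ views of dimension $d$ and an integer $1\le\nu<d$. Arrange the views as the columns of a $d\times m$ matrix $\mathbf X$, and identify $\R^D$ with $\R^d\otimes\R^m$. Let $\one\in\R^m$ be the all ones vector, and put
\[
B=\begin{pmatrix}-I_\nu&0\\0&I_{d-\nu}\end{pmatrix},\qquad\Sigma=B\otimes\one\one^T+4mI .
\]
Then $3mI\preceq\Sigma\preceq5mI$. For a $(d-\nu)\times\nu$ matrix $F$ with $\|F\|\le1$, put
\[
g=\begin{pmatrix}(I+F^TF)^{1/2}\\F\end{pmatrix},\qquad G_F=B\otimes\one\one^T+m\,gg^T\otimes I .
\]
Example 1 is the case $d=m=3$, $\nu=1$.

\begin{lemma}\label{hard}
Each $G_F$ is an explanation of $\Sigma$ of rank $k=d+\nu(m-2)$, and no explanation has smaller rank. In particular $G_F\in\cG_k$.
\end{lemma}
\begin{proof}
Since $\|g\|^2\le3$, the block diagonal matrix $\Sigma-G_F$ is positive definite. With $J=\one\one^T/m$,
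\begin{equation}\label{split}
G_F=m(B+gg^T)\otimes J+m\,gg^T\otimes(I-J).
\end{equation}
We have $g^TBg=-I$, so $\R^d=\col(Bg)\oplus\ker g^T$ and $(B+gg^T)Bg=0$. A nonzero vector $(x_-;x_+)\in\ker g^T$ has $x_-=-(I+F^TF)^{-1/2}F^Tx_+$, so $\|x_-\|<\|x_+\|$. Hence $B+gg^T$ is positive definite on $\ker g^T$. It is therefore positive semidefinite of rank $d-\nu$. By (\ref{split}), $G_F\succeq0$ has rank $d-\nu+\nu(m-1)=k$.

Now let $G$ be any explanation. Take its principal submatrix on all coordinates of views 1 and 2 and the first $\nu$ coordinates of each other view. This submatrix has order $k+d$. Let $(x_1,\dots,x_m)$ be in its kernel, with each $x_i$ padded by zeros to lie in $\R^d$, and suppose $x_1=0$. The rows of view 1 give $\sum_ix_i=0$. For $i\ge3$, the rows of view $i$ then say that the first $\nu$ coordinates of $x_i$ are annihilated by $I$ plus a positive semidefinite matrix. So $x_i=0$ for $i\ge3$, and then $x_2=0$. A kernel vector is thus determined by $x_1$. The kernel has dimension at most $d$, and $\rank G\ge k$.
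\end{proof}

Let the columns of $Z$ be an orthonormal basis of $\one^\perp$. The $d\times(m-1)$ matrix $\xi=\mathbf XZ/\sqrt{4m}$ has independent standard normal entries. By (\ref{split}), a loading matrix for $G_F$ can be chosen to include the columns of $\sqrt m\,g\otimes Z$. Let $Y$ be a linear combination of the corresponding hidden coordinates, with coefficients forming a $\nu\times(m-1)$ matrix $T$ of Frobenius norm one. Then $\Var Y=1$. Since $\Sigma$ acts as $4m$ on $\R^d\otimes\one^\perp$,
\begin{equation}\label{pred}
\E[Y|X]=\tfrac12\langle gT,\xi\rangle .
\end{equation}
In a normal model, the excess risk of any predictor is its squared $L^2$ distance from $\E[Y|X]$.

\begin{proof}[Proof of Theorem \ref{t1}(b)]
For $k=1$, take two scalar views with unit variance and correlation $1/2$. The loadings $(t,1/(2t))$ with $1/2<t<1$ span $\R^2$, and $N(1)=2$.

For $k\ge2$, take $\nu=1$ and any $d,m\ge2$ with $d+m=k+2$. Let $F$ range over the vectors $\pm e_l\in\R^{d-1}$. The resulting vectors $g$ span $\R^d$, and so do the distinct hyperplanes $\col(B+gg^T)=(Bg)^\perp$. By (\ref{split}), $W=\R^D$. Lossless features must therefore span all $dm$ coordinates of $X$ in $L^2$.

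Next let $T=e_j^T$. The two predictors (\ref{pred}) for $F=\pm e_l$ differ by $\xi_{l+1,j}$. So the average of their squared distances to a subspace of $L^2$ is at least a quarter of the squared distance of $\xi_{l+1,j}$. The $(d-1)(m-1)$ variables $\xi_{l+1,j}$ are orthonormal, so the squared norms of their projections onto an $s$ dimensional subspace sum to at most $s$. Averaged over the models, the excess risk of $s$ features is thus at least
\begin{equation}\label{avg}
\frac14\Big(1-\frac{s}{(d-1)(m-1)}\Big).
\end{equation}
When $|d-m|\le1$, we have $dm=N(k)$ and $(d-1)(m-1)=\lfloor k^2/4\rfloor$.
\end{proof}

Because (\ref{avg}) is an average over a fixed set of models, it also applies in expectation to randomized features.

\begin{proof}[Proof of Theorem \ref{t2}(b)]
Take $\nu=\lfloor\sqrt k/2\rfloor$, $m=\nu+1$ and $d=k-\nu(\nu-1)$. Lemma \ref{hard} gives minimum rank $k$. The matrix $F$ has $d-\nu=k-\nu^2\ge3k/4$ rows, so it has $b\ge ck^{3/2}$ entries. Take $T=I/\sqrt\nu$ and write $\theta_F=g/(2\sqrt\nu)$, regarded as a vector. By (\ref{pred}),
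\[
Y\,|\,X\sim N\big(\langle\theta_F,\xi\rangle,\ 1-\|\theta_F\|^2\big),\qquad\|\theta_F\|^2\le\tfrac34 .
\]
The law of $X$ does not depend on $F$. So one labeled example gives Kullback--Leibler divergence at most $C\|\theta_F-\theta_{F'}\|^2$ between two such models.

At least half of the $(d-\nu)\times\nu$ sign matrices have operator norm at most $C_0\sqrt{d-\nu}$, for an absolute constant $C_0$ \cite[Section 4.4]{Ve}. A Hamming ball of radius $b/4$ holds a fraction at most $e^{-b/8}$ of all sign matrices. Greedy selection therefore gives $\frac12e^{b/8}$ matrices that obey the norm bound and differ pairwise in at least $b/4$ entries. Multiply them by $\epsilon/(C_0\sqrt{d-\nu})$, where $0<\epsilon\le1$, and use the results as $F$.

The lower blocks of $g$ show that $\|\theta_F-\theta_{F'}\|\ge c\epsilon$ for $F\ne F'$. Since $\|F\|\le\epsilon$, the matrix $g$ is within $2\epsilon$ of $(I;0)$ in operator norm, so $\|\theta_F-\theta_0\|\le\epsilon$. Thus the regression functions are $c\epsilon$ apart in $L^2$, while the divergences for $\ell$ examples are at most $C\ell\epsilon^2$. Let $\epsilon^2$ be a small constant times $\min\{1,b/\ell\}$. By Fano's inequality every rule misidentifies some $F$ with probability at least $1/2$. Applied to the rule that picks the regression function nearest to the learner's predictor, this gives expected excess risk at least $c\epsilon^2$.
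\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(b)]
Take $\nu=1$, $d+m=k+2$, $F=\pm e_l$ and $\Lambda=5mI$. Here $\|g\|^2=3$, and the nonzero eigenvalues of $B+gg^T$ belong to $\{1,3\}$. By (\ref{split}), $\sigma_{\min}(\tilde M)^2\ge1/5$. The kernel of $G_F$ is the orthogonal sum of $g^\perp\otimes\one^\perp$ and the line through $Bg\otimes\one$. Hence
\[
I-P_{ii}=\Big(1-\frac1m\Big)\Big(I-\frac{gg^T}3\Big)+\frac{Bgg^TB}{3m}
\succeq\frac1m\Big(I-\frac{gg^T}3+\frac{Bgg^TB}3\Big).
\]
The unit vectors $g/\sqrt3$ and $Bg/\sqrt3$ have inner product $-1/3$. So the last matrix in parentheses has smallest eigenvalue $1-\sqrt8/3\ge1/18$. By Lemma \ref{margin}, the margin is at least $1/(360m)$.

Choose $m=\min\{\lfloor1/(360\gamma)\rfloor,\lfloor k/2\rfloor+1\}\ge2$. Then the margin is at least $\gamma$, and $d-1\ge k/2$. By (\ref{avg}), excess risk at most $1/8$ requires $s\ge k(m-1)/4$.
\end{proof}

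The last bound uses the standard Fano argument on two views.

\begin{proof}[Proof of Theorem \ref{t4}(b)]
Take views of dimensions $D-1$ and $1$, each with identity covariance. Let $Y=H$ and $M=(u/\sqrt2;\,2\sqrt\gamma)$. Here $u=(\sqrt{1-\epsilon^2};\,\epsilon z)$, and $z$ is uniform on the unit sphere of $\R^{D-2}$. The margin is $\gamma/(1/2+4\gamma)\ge\gamma$. We have $X^2|X^1\sim N(\sqrt{2\gamma}\,u^TX^1,1-2\gamma)$, so the mutual information between $z$ and the sample is at most $Cn\gamma\epsilon^2$.

The optimal coefficient vector on view 1 is $u$ times $(1-4\gamma)/(\sqrt2(1-2\gamma))\ge1/3$, and $\Sigma\succeq I/2$. So the excess risk is at least $\epsilon^2\operatorname{dist}(z,U')^2/18$, where $U'$ is the span of the feature coefficients restricted to the coordinates of $z$. For any fixed $U'$ of dimension at most $D/8$, concentration on the sphere gives $\Pr(\operatorname{dist}(z,U')^2\le1/2)\le e^{-cD}$. By Fano's inequality, the same event has probability at most $(Cn\gamma\epsilon^2+\log2)/(cD)$ when $U'$ is chosen from the sample. This is at most $1/2$ if $\epsilon^2$ is a small constant times $\min\{1,D/(\gamma n)\}$.
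\end{proof}

\section{Summary}
Lossless unsupervised dimension reduction does not require full rank views, an identifiable model, or the ability to fit the model. If no hidden direction is private to one view, then $\lfloor(k+2)^2/4\rfloor$ features suffice, they can be found by linear algebra, and no smaller number works in general. With margin $\gamma$ the right order is $k\min\{k,1/\gamma\}$. In normal models the right order for the number of labels is $k^{3/2}$.

Two questions remain open. The estimator that attains $k^{3/2}$ projects onto a nonconvex set, and we do not know a polynomial time version. The finite sample algorithm uses order $k\gamma^{-1}\log k$ features for its bound in terms of the margin, and we do not know whether the logarithm can be removed at the same error rate.

\begin{thebibliography}{99}
\bibitem{AHK} A. Anandkumar, D. Hsu and S. M. Kakade. A method of moments for mixture models and hidden Markov models. \emph{COLT}, 2012.
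\bibitem{AR} T. W. Anderson and H. Rubin. Statistical inference in factor analysis. \emph{Third Berkeley Symposium}, vol.~V, 1956.
\bibitem{AD} W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. \emph{J. Math. Anal. Appl.} 26, 1969.
\bibitem{AZ} R. K. Ando and T. Zhang. Two-view feature generation model for semi-supervised learning. \emph{ICML}, 2007.
\bibitem{BCMV} A. Bhaskara, M. Charikar, A. Moitra and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. \emph{STOC}, 2014.
\bibitem{DM} H. Derksen and V. Makam. Polynomial degree bounds for matrix semi-invariants. \emph{Adv. Math.} 310, 2017.
\bibitem{Fl} H. Flanders. On spaces of linear transformations with bounded rank. \emph{J. London Math. Soc.} 37, 1962.
\bibitem{FKZ} D. P. Foster, S. M. Kakade and T. Zhang. Multi-view dimensionality reduction via canonical correlation analysis. Technical report, TTI-Chicago, 2008.
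\bibitem{IQS} G. Ivanyos, Y. Qiao and K. V. Subrahmanyam. Constructive non-commutative rank computation is in deterministic polynomial time. \emph{Comput. Complexity} 27, 2018.
\bibitem{KKM} T. Kailath, S.-Y. Kung and M. Morf. Displacement ranks of matrices and linear equations. \emph{J. Math. Anal. Appl.} 68, 1979.
\bibitem{KF} S. M. Kakade and D. P. Foster. Multi-view regression via canonical correlation analysis. \emph{COLT}, 2007.
\bibitem{LP} A. Lindquist and G. Picci. \emph{Linear Stochastic Systems}. Springer, 2015.
\bibitem{LF} Y. Lu and D. P. Foster. Optimal weighting of multi-view data with low dimensional hidden states. arXiv:1209.5477, 2012.
\bibitem{Ol} R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166, 2016.
\bibitem{SCPW} J. Saunderson, V. Chandrasekaran, P. A. Parrilo and A. S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. \emph{SIAM J. Matrix Anal. Appl.} 33, 2012.
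\bibitem{TKH} C. Tosh, A. Krishnamurthy and D. Hsu. Contrastive learning, multi-view redundancy, and linear models. \emph{ALT}, 2021.
\bibitem{Tr} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{TVX} L. Tun\c{c}el, S. A. Vavasis and J. Xu. Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv:2209.05678, 2022.
\bibitem{Ve} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Wa} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
\end{thebibliography}
\end{document}
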